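# Extinction or a Steady State in Finite Time: A Short Proof for the One-Sector Model with Linear Utility

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of a theorem of Kamihigashi and Roy on the discounted one-sector growth model with linear utility. Suppose that capital is essential for production, unbounded growth is infeasible, and the irreversibility constraint leaves room for disinvestment near each positive stock. Then an optimal capital path that does not converge to zero consists, from some date on, of positive steady states. The proof rests on a single identity derived from the Bellman equation. It allows any locally bounded production function satisfying these conditions, whether or not it is monotone or semicontinuous.

*Keywords:* Optimal growth; linear utility; nonconvex technology; irreversible investment; steady state; Lyapunov function.

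## 1 Introduction

A basic question about any model of capital accumulation is where its optimal paths end up. When the technology has thresholds or increasing returns, the usual arguments based on concavity are unavailable. When utility is also linear, optimal paths often run along the boundary of the feasible set and need not be monotone. This paper shows that their long-run behavior can nevertheless be obtained directly from the Bellman equation.

Clark (1971) and Majumdar and Mitra (1983) analyzed the linear utility model with an S-shaped production function. For concave utility, reversible investment, and a continuous increasing production function, Mitra and Ray (1984) proved that optimal paths approach the set of steady states. Kamihigashi and Roy (2004, Proposition 4.2), henceforth KR, obtained a sharper conclusion for linear utility while admitting discontinuities and irreversibility: in their model, an optimal path either tends to zero or takes only steady state values after finitely many periods.¹ Their results on survival, extinction, and turnpike behavior build on this theorem.

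KR's proof proceeds through six lemmas. These draw on upper semicontinuity of the value function, order properties of the policy correspondence (Topkis, 1978), a procedure for extracting monotone optimal paths from nonmonotone ones, an auxiliary production function, and Fatou's lemma. Most of the effort concerns stocks at which output does not exceed the stock itself.

We prove the full theorem, under weaker hypotheses, without any of these tools. Three ingredients are taken from KR:

- the total gain function, which they show to be nondecreasing along optimal paths whose stocks are all sustainable (their Lemmas 3.4 and 4.5);
- the bound on the value function given by maximal current consumption (their inequality (3.5));
- the plan of finding one date at which a limit point of the path is a feasible choice (their Lemmas 4.3 and 4.6).

What we add is an exact formula for the increment of the total gain. It shows that the total gain is nondecreasing along *every* optimal path. Since the increments must then vanish, the same formula shows that the path eventually has output to spare whenever it is near a given positive limit point. This is the step that takes up most of KR's argument. The general idea of proving convergence through a monotone or acyclic ranking of states is, of course, familiar in turnpike theory (e.g., McKenzie, 1986; Boldrin and Montrucchio, 1995).

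Section 2 sets out the model. Section 3 derives the formula. Section 4 proves the theorem, along with KR's companion result on monotonicity. No proof relies on an outside result.

¹ The theorem is also announced in the revised version (Kamihigashi and Roy, 2006), of which we have seen only the abstract. All numbering and comparisons refer to the 2004 version.

## 2 The Model

Given an initial capital stock $x_0 \ge 0$, the planner's problem is

$$\max_{\{x_t\}} \ \sum_{t=0}^{\infty} \delta^t [f(x_t) - x_{t+1}] \tag{2.1}$$

$$\text{s.t.}\quad \forall t \in \mathbb{Z}_+,\quad x_{t+1} \in F(x_t) \equiv [r(x_t), f(x_t)]. \tag{2.2}$$

Here $f(x_t)$ is output, $f(x_t) - x_{t+1}$ is consumption, and $r(x_t)$ is the lowest level to which capital can be reduced in one period.

A capital path is *feasible* if it satisfies (2.2). It is *optimal* if it also attains the maximum in (2.1) from its own initial stock. We call $x$ a *steady state* if the constant path $x, x, \ldots$ is optimal, and we write $S$ for the set of steady states. Let

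$$\bar r(x) = \inf_{\epsilon > 0}\ \sup\{r(y) \mid y \ge 0,\ |y - x| < \epsilon\}.$$

The following four assumptions are in force in all results below.

**Assumption 2.1.** $0 < \delta < 1$.

**Assumption 2.2.** $f : \mathbb{R}_+ \to \mathbb{R}_+$ is bounded on bounded sets, and $f(0) = 0$.

**Assumption 2.3.** (i) $\forall x \ge 0,\ 0 \le r(x) \le f(x)$. (ii) $\forall x > 0,\ \bar r(x) < x$.

**Assumption 2.4.** There is $\hat x > 0$ such that $f(x) \le x$ whenever $x > \hat x$.

Since $r(0) = 0$ and $r \le \bar r$, we have $r(x) \le x$ for all $x \ge 0$.

**Remark 2.1.** KR's model is a special case. They impose Assumption 2.1, and Assumption 2.4 with strict inequality. Their $f$ is strictly increasing and upper semicontinuous with $f(0) = 0$, which gives Assumption 2.2. Their $r$ is nonnegative, nondecreasing, and lower semicontinuous, with $r(x) < f(x)$ and $\lim_{y \downarrow x} r(y) < x$ for all $x > 0$. For nondecreasing $r$, this limit equals $\bar r(x)$. Moreover, $r(0) \le r(x) < x$ for all $x > 0$ forces $r(0) = 0$. Thus Assumption 2.3 holds.

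Semicontinuity serves to guarantee that optimal paths exist. It is not needed to describe a given optimal path, which is our concern here.

## 3 Useful Properties

### 3.1 The Value Function

This subsection records the standard dynamic programming facts that we need. Let $v(x)$ be the supremum of the sum in (2.1) over feasible paths from $x$. Such paths exist by Assumption 2.3(i). Following KR, define *stationary consumption* and the *total gain* by

$$g(x) = f(x) - x, \qquad \lambda(x) = \delta v(x) - x. \tag{3.1}$$

**Lemma 3.1.** *(i) Every feasible capital path is bounded, $v$ is bounded on bounded sets, and*

$$\forall x \ge 0, \quad v(x) \ge f(x) - r(x) \ge 0. \tag{3.2}$$

*(ii) If $\{x_t\}$ is an optimal capital path, then for all $t \in \mathbb{Z}_+$,*

$$v(x_t) - f(x_t) = \lambda(x_{t+1}) = \max_{y \in F(x_t)} \lambda(y). \tag{3.3}$$

*Proof.* Let $M \ge \max\{\hat x, \sup_{[0,\hat x]} f\}$. Then $f$ maps $[0, M]$ into itself. Hence feasible paths from $[0, M]$ stay there, and $v \le M/(1-\delta)$ on $[0, M]$. Inequality (3.2) holds because $f(x) - r(x)$ can be consumed at once and later consumption is nonnegative. This proves (i).

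A move from $x_t$ to $y \in F(x_t)$ can be followed by any feasible path from $y$. Therefore $v(x_t) \ge f(x_t) - y + \delta v(y) = f(x_t) + \lambda(y)$. Every tail of an optimal path is optimal, since otherwise replacing it would improve the path. So equality holds for $y = x_{t+1}$, which proves (ii). $\square$

### 3.2 The Increments of $\lambda(x_t)$

The next result is our only tool beyond Lemma 3.1. It identifies the rise in the total gain with the excess of average optimal consumption over stationary consumption.

**Lemma 3.2.** *Let $\{x_t\}$ be an optimal capital path. Then for all $t \in \mathbb{Z}_+$,*

$$\Delta_t \equiv \lambda(x_{t+1}) - \lambda(x_t) = (1-\delta) v(x_t) - g(x_t). \tag{3.4}$$

*Furthermore, $\Delta_t \ge 0$, with equality iff $x_t \in S$.*

*Proof.* Subtracting $\lambda(x_t) = \delta v(x_t) - x_t$ from $\lambda(x_{t+1}) = v(x_t) - f(x_t)$ gives (3.4).

If $g(x_t) < 0$, then $\Delta_t > 0$ because $v \ge 0$, and $x_t \notin S$ because the constant path at $x_t$ is infeasible. If $g(x_t) \ge 0$, that path is feasible, and its value $g(x_t)/(1-\delta)$ is at most $v(x_t)$, with equality iff $x_t \in S$. $\square$

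## 4 Monotonicity and Convergence

The two propositions in this section carry the same numbers as their counterparts in KR. The first requires a monotone technology and is not used in proving the second.

**Proposition 4.1.** *Suppose $f$ and $r$ are nondecreasing. Let $\{x_t\}$ be an optimal capital path with $x_0, \ldots, x_T \notin S$, where $T \ge 1$. Then $x_0, \ldots, x_{T+1}$ is strictly monotone.*

*Proof.* Let $1 \le t \le T$. If $x_{t-1} \le x_t \ge x_{t+1}$, then

$$r(x_{t-1}) \le r(x_t) \le x_{t+1} \le x_t \le f(x_{t-1}).$$

If $x_{t-1} \ge x_t \le x_{t+1}$, then

$$r(x_{t-1}) \le x_t \le x_{t+1} \le f(x_t) \le f(x_{t-1}).$$

In either case $x_{t+1} \in F(x_{t-1})$, so $\Delta_t \le 0$ by (3.3). Lemma 3.2 then gives $x_t \in S$, a contradiction. Hence $x_t$ lies strictly between $x_{t-1}$ and $x_{t+1}$. $\square$

We now state the main theorem, which needs only Assumptions 2.1–2.4.

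**Proposition 4.2.** *Every optimal capital path $\{x_t\}$ satisfies either*

$$\lim_{t \uparrow \infty} x_t = 0 \tag{4.1}$$

*or*

$$\exists T \in \mathbb{Z}_+,\ \forall t \ge T, \quad x_t \in S \ \text{ and } \ x_t > 0. \tag{4.2}$$

The proof is given in Subsection 4.1. By Remark 2.1, the result contains KR's theorem. As in their statement, (4.2) allows the path to keep moving among different steady states.

Assumption 2.3(ii) cannot be relaxed to $r(x) < x$. To see this, let $r(x) = 0$ and $f(x) = x$ for $x \le 1$, and let $r(x) = (1+x)/2$ and $f(x) = (1+3x)/4$ for $x > 1$. Any feasible path from $x_0 > 1$, and hence any optimal one, decreases strictly to $1$. None of its terms is a steady state, since $f(x_t) < x_t$.

### 4.1 Proof of Proposition 4.2

Suppose (4.1) fails. Then $x_t > 0$ for all $t$, because $F(0) = \{0\}$. Being bounded, the path has a subsequence $\{x_{t_i}\}$ converging to some $z > 0$. By Lemmas 3.1(i) and 3.2, the sequence $\{\lambda(x_t)\}$ is bounded and nondecreasing, so $\Delta_t \to 0$.

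By (3.2), $v(x_t) \ge g(x_t) + x_t - r(x_t)$. Substituting this into (3.4) yields

$$\delta g(x_t) \ge (1-\delta)[x_t - r(x_t)] - \Delta_t. \tag{4.3}$$

Assumption 2.3(ii) gives $\limsup_i r(x_{t_i}) \le \bar r(z) < z$. Hence (4.3) gives $\liminf_i g(x_{t_i}) > 0$, that is, $\liminf_i f(x_{t_i}) > z$. We can therefore fix a date $s$ with

$$r(x_s) < z < f(x_s). \tag{4.4}$$

By (4.4), $x_{t_i} \in F(x_s)$ for all large $i$, so that $\lambda(x_{t_i}) \le \lambda(x_{s+1})$ by (3.3). Since $\{\lambda(x_t)\}$ is nondecreasing and $t_i \to \infty$, it must be constant from date $s+1$ on. By Lemma 3.2, $x_t \in S$ for all $t \ge s+1$, which proves (4.2). $\square$

## References

Boldrin, M., and L. Montrucchio, 1995, "Acyclicity and Dynamic Stability: Generalizations and Applications," *Journal of Economic Theory* 65, 303–326.

Clark, C.W., 1971, "Economically Optimal Policies for the Utilization of Biologically Renewable Resources," *Mathematical Biosciences* 12, 245–260.

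Kamihigashi, T., and S. Roy, 2004, "Dynamic Optimization with a Nonsmooth, Nonconvex Technology: The Case of a Linear Objective Function," RIEB Discussion Paper 161, Kobe University.

Kamihigashi, T., and S. Roy, 2006, "Dynamic Optimization with a Nonsmooth, Nonconvex Technology: The Case of a Linear Objective Function," *Economic Theory* 29, 325–340. (Also RIEB Discussion Paper 175.)

Majumdar, M., and T. Mitra, 1983, "Dynamic Optimization with a Non-Convex Technology: The Case of a Linear Objective Function," *Review of Economic Studies* 50, 143–151.

McKenzie, L.W., 1986, "Optimal Economic Growth, Turnpike Theorems and Comparative Dynamics," in *Handbook of Mathematical Economics*, Vol. III, ed. by K.J. Arrow and M.D. Intriligator. Amsterdam: North-Holland, pp. 1281–1355.

Mitra, T., and D. Ray, 1984, "Dynamic Optimization on a Non-Convex Feasible Set: Some General Results for Non-Smooth Technologies," *Journal of Economics* 44, 151–175.

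Topkis, D.M., 1978, "Minimizing a Submodular Function on a Lattice," *Operations Research* 26, 305–321.
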